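# Only Long Chain Minors Prevent a Constant-Factor Approximation of Line Plan Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a capacitated network and an explicit pool of lines, the *Path Constrained Network Flow* (PCN) problem asks for a largest integer flow along these lines. Puhl and Stiller showed that it is as hard to approximate as MAX CLIQUE, already on chain graphs. We prove a converse. If the longest chain of double edges that is a minor of the network has length $\chi\ge1$, then PCN has an $O(\chi^2)$-approximation, for arbitrary pools, capacities and weights. Together with a new approximation scheme, this classifies all minor-closed classes of simple graphs, both as undirected and as oriented networks. On each class PCN has a PTAS, is APX-complete, or is as hard as MAX CLIQUE, and four explicit families of minors decide which case holds.

On every undirected network, $\chi$ also governs two related problems. The worst integrality gap of the dual cut problem lies between $\Omega(\chi)$ and $O(\chi^2)$, and both orders occur. That of minimum-cost line planning without upper capacities is $\Theta(\log(\chi+1))$.

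## 1. Introduction

**Motivation.** A line plan assigns integer frequencies to paths from a given line pool. Pools and capacities change with regulations and construction work, while the topology of a transportation network lasts for decades. One would therefore like to know on which networks good plans can be computed, whatever the pool and the capacities are.

Puhl and Stiller [21] found that neither planarity nor bounded treewidth helps. Their hard instances live on *chain graphs*, which are paths with parallel arcs. On the other hand, they solved the unit-capacity problem on outtrees with an added source and sink. We determine where the boundary of approximability lies.

**Related Work.** PCN is problem ND34 of Garey and Johnson [14]. The journal version [7] of [21] adds that the dual problem is as hard to approximate as SET COVER. The undirected unit-capacity case is also called Path Set Packing. Aravind and Saxena [3] study it under structural parameters and give a 4-approximation for bounded cycle rank.

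On undirected trees, PCN is the integer multiflow problem. Garg, Vazirani and Yannakakis [15] proved that it is APX-hard and gave a 2-approximation. For the weighted version, Chekuri, Mydlarz and Shepherd [9] bounded the integrality gap by 4, and Harb [17] by $5/2$. Exact algorithms are known for spiders [20] and, without weights, for rings [1]. Minimum-cost line planning on trees is studied in [23].

Our parameter $\chi$ is the necklace-minor length, which Bougeret, Jansen and Sau [6] introduced in work on kernels for VERTEX COVER.

**Definition of the Problems.** Graphs and paths are simple unless stated otherwise.

**Definition 1.1 (PCN).** An instance consists of a graph $G=(V,E)$, capacities $c\in\mathbb N^E$, a list $\mathcal P$ of $n$ paths with at least one edge each, called *lines*, and rational weights $w_P\ge0$. A *plan* is a vector $y\in\mathbb N^{\mathcal P}$, and its *load* on $e$ is $y(e)=\sum_{P\ni e}y_P$. The task is to maximize $w(y)=\sum_Pw_Py_P$ subject to $y(e)\le c_e$ for all $e$. The instance is *directed* if $G$ comes with an orientation in which every line is a directed path.

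Directed instances are thus a special case. Parallel or opposite arcs can be modeled by subdividing them. We also consider two companion problems.

- The *cut problem* is the dual problem of [21]. It asks for an edge set of minimum capacity that meets every line.
- The *cost problem* has demands $\ell\in\mathbb N^E$ in place of capacities. It asks to minimize $w(y)$ subject to $y(e)\ge\ell_e$ for all $e$.

Integrality gaps refer to the natural linear relaxations.

**Definition 1.2.** A *chain of length $k$* in a multigraph is a sequence $C_0,\dots,C_k$ of disjoint connected vertex sets with at least two edges between $C_{i-1}$ and $C_i$ for each $i$. The *chain number* $\chi(G)$ is the largest length of a chain in $G$.

The chain number does not increase under taking minors. It is zero exactly for forests. A chain of length $k$ contains $\lceil k/2\rceil$ disjoint cycles, so the extended trees of [21] have $\chi\le4$.

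**Results and Techniques.** The first result concerns a single network.

**Theorem 1.3.** *Let $G$ be a graph with $\chi=\chi(G)\ge1$. The supremum of the integrality gap over all undirected instances on $G$ is*

1. *between $\sqrt\chi/2$ and $O(\chi^2)$ for PCN;*
2. *between $\chi/4$ and $O(\chi^2)$ for the cut problem, and each of the two orders is attained by an infinite family of graphs;*
3. *$\Theta(\log(\chi+1))$ for the cost problem.*

*All constants are absolute. The upper bounds come with rounding algorithms that run in polynomial time on all graphs. The algorithm in (3) is randomized.*

For forests the same algorithms give constant factors. The second result uses four families of graphs:

- The *triangle chain* $\Delta_k$ is a path $v_0\dots v_k$ with, for each $i$, a new common neighbor of $v_{i-1}$ and $v_i$.
- $K_{2,k}$ is the complete bipartite graph.
- The *windmill* $W_k$ consists of $k$ triangles sharing one vertex.
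- The *fork tree* $Y_k$ has a root with $k$ children, each of which has two children.

**Theorem 1.4.** *Let $\mathcal G$ be a minor-closed class of simple graphs, and consider PCN on graphs in $\mathcal G$ with arbitrary capacities.*

- *(a) If $\mathcal G$ contains all triangle chains, approximation within $n^{1-\varepsilon}$ is NP-hard for every $\varepsilon>0$.*
- *(b) Suppose $\mathcal G$ misses a triangle chain, but contains all $K_{2,k}$, all windmills, or all fork trees. Then PCN has a constant-factor approximation and is APX-hard.*
- *(c) In every other case PCN has a deterministic polynomial-time approximation scheme (PTAS).*

*For directed instances the same holds with the fork trees removed from (b). The algorithms allow weights, and the hardness results hold for unit weights.*

The directed classification also covers the $(s,t)$-PCN problem of [21], in which all lines run from $s$ to $t$, on networks with $G-\{s,t\}\in\mathcal G$. For hardness, attach $s$ and $t$ by arcs of large capacity. For the algorithms, split $s$ and $t$ into one leaf per arc. Adding leaves changes neither the chain number nor the cycle rank, and the directed algorithms depend only on these.

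The structural step behind both theorems is that every path uses only $O(\chi^2)$ edges outside a depth-first search tree. The approximation scheme merges many plans into one by short exchanges. It controls an unbounded number of capacity constraints with an error that does not depend on their number.

**Structure of this Paper.** Section 2 contains the lower bounds. Section 3 treats graphs with bounded chain number and proves Theorem 1.3. Section 4 gives the approximation scheme and proves Theorem 1.4.

## 2. Complexity and Inapproximability

Call $M\subseteq E$ *shattered* if every subset of $M$ equals $M\cap E(P)$ for some path $P$. In a chain, mark one of two edges between each pair of consecutive sets. The marked edges are shattered, so every graph has a shattered set of size $\chi(G)$.

If the edges outside $M$ get large capacities, or zero demands, then a pool can realize any set system on $M$. This is the idea of the reduction in [21], and it gives their result in the form we need.

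**Theorem 2.1 (after [21, 7]).** *On directed triangle chains, unit-weight PCN is NP-hard to approximate within $n^{1-\varepsilon}$. The cut and cost problems are NP-hard to approximate within any constant.*

*Proof.* Orient $\Delta_k$ from $v_0$ to $v_k$. The arcs $v_{i-1}v_i$ are shattered by directed paths. Given a graph $H$ without isolated vertices, identify its edges with these arcs and give them capacity 1. For each vertex of $H$, take the line that uses exactly its incident edges among these arcs. Feasible plans correspond to independent sets, so Zuckerman's $n^{1-\varepsilon}$ hardness [25] applies. The other two problems contain HITTING SET and SET COVER, which are NP-hard to approximate within any constant [11]. □

**Proposition 2.2.** *If $G$ has a shattered set of size $q$, then there are instances on $G$ with integrality gap at least $\sqrt q/2$ for PCN, $q/4$ for the cut problem, and $\frac12\lfloor\log_2(q+1)\rfloor$ for the cost problem.*

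*Proof.* Use unit weights, and unit capacities or demands on the elements of the following standard set systems.

For PCN, take $H=K_p$ with $p=\lceil\sqrt q\rceil$ in the construction above (the case $q=1$ is trivial). The integer optimum is 1 and the fractional optimum is at least $p/2$.

For the cut problem, take all subsets of size $\lfloor q/2\rfloor+1$. The integer optimum is at least $q/2$ and the fractional optimum is at most 2.

For the cost problem, let $j=\lfloor\log_2(q+1)\rfloor$ and cover the nonzero vectors of $\mathbb F_2^j$ by the sets $\{z:a\cdot z=1\}$. An integer cover needs $j$ sets, and the fractional optimum is below 2. □

We turn to the three families in case (b). The gadgets on trees below adapt the reduction of [15].

**Theorem 2.3.** *Unit-weight PCN is APX-hard for directed instances on the graphs $K_{2,k}$, for directed instances on windmills, and for undirected instances on fork trees.*

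*Proof.* All capacities are 1 unless specified.

*The graphs $K_{2,k}$.* Take an instance of three-dimensional matching, which is APX-hard [19]. Its elements form the large side, and $g,h$ form the small side. A triple $(x,y,z)$ becomes the line $x\to g\to y\to h\to z$. Two lines are edge-disjoint exactly when their triples are disjoint.

For the other two families we reduce from independent set in a cubic graph $H$, which is APX-hard [2]. Its optimum $\alpha$ is at least $|V(H)|/4$.

*Windmills.* Orient each triangle cyclically and number its arcs 1, 2, 3, starting at the hub. A line consists of an *entry* (3 or 23) of one triangle followed by an *exit* (1 or 12) of another.

For each vertex $v$ take two triangles $X_v,X'_v$, and the line formed by entry 23 of $X_v$ and exit 12 of $X'_v$. The three *ports* of $v$ are entry 3 of $X_v$, exit 12 of $X_v$, and exit 1 of $X'_v$. They are pairwise edge-disjoint, and each shares an arc with the line of $v$. Assign them to the three edges at $v$.

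For each edge $uv$ take a new triangle, and complete each of the two ports assigned to $uv$ to a line with part 12 or 23 of that triangle. These two lines share its arc 2. The conflict graph of the pool is therefore $H$ with every edge subdivided twice. The optimum is $|E(H)|+\alpha$, and a plan of value $|E(H)|+a$ yields an independent set of size $a$.

*Fork trees.* Reserve one child of the root for each edge of $H$. For a vertex $v$, let $e_1,e_2,e_3$ be the children reserved for its edges, and take four private children $x,p,q,e_4$. Let $a,b$ be the children of $x$, and give the edge from the root to $x$ capacity 2. Naming lines by their ends, $v$ has the *idle* lines $ab,xp,xq$ and the *active* lines $ae_1,be_2,pe_3,qe_4$.

A feasible plan contains at most one of $xp,pe_3$ and at most one of $xq,qe_4$. It contains at most two of $ab,ae_1,be_2$, and two only if these are $ae_1$ and $be_2$. These two saturate the edge from the root to $x$. Hence $v$ contributes at most four lines, and four only if they are the active ones. The vertices that contribute four lines are independent, and every other vertex can contribute its three idle lines. The optimum is $3|V(H)|+\alpha$.

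Since $\alpha\ge|V(H)|/4$, both constructions are L-reductions. □

Caterpillars fall under case (c). They show that exact algorithms cannot be expected throughout that case.

**Proposition 2.4.** *Weighted undirected PCN is strongly NP-hard on caterpillars.*

*Proof.* Take a three-dimensional matching instance on $\{x_1,\dots,x_q\}\cup Y\cup Z$ with $|Y|=|Z|=q$. Use a spine $v_1\dots v_{q+1}$ in which $v_iv_{i+1}$ has capacity $2i$. Attach the elements of $Y\cup Z$ as leaves to $v_{q+1}$. For each triple $(x_i,y,z)$ attach two leaves $a,b$ to $v_i$, with lines $ab,ay,bz$. Leaf edges have capacity 1, and the weight of a line is its length.

A feasible plan has weight $\sum_ec_e$ exactly when it saturates all edges. In such a plan each triple uses either $ab$ or both $ay$ and $bz$, and the triples of the second kind form a perfect matching. Conversely, a perfect matching gives such a plan. □

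## 3. Graphs with Bounded Chain Number

**Depth-First Search.** A *chord* of a path is an edge outside the path that joins two of its vertices.

**Lemma 3.1.** *In a multigraph with chain number at most $\chi$, a path $P$ has at most $4\chi(\chi+1)$ pairwise vertex-disjoint chords.*

*Proof.* Write the chords as $a_ib_i$ with $a_i<b_i$ along $P$, and order them by nesting.

Suppose $a_1<\dots<a_j<b_j<\dots<b_1$. The sets $P[a_i,a_{i+1})\cup P(b_{i+1},b_i]$ for $i<j$, followed by $P[a_j,b_j]$, form a chain of length $j-1$. So $j\le\chi+1$. By Mirsky's theorem the chords split into $\chi+1$ families without a nested pair. It remains to show that such a family has at most $4\chi$ chords.

Let $a_1<\dots<a_p$ and $b_1<\dots<b_p$. Put the chords with $a_i<b_1$ into a first group, remove them, and repeat. The first chord of group $g+2$ starts after the first chord of group $g+1$ has ended, hence after all chords of group $g$ have ended. So the groups of one parity span disjoint subpaths of $P$. Choose a parity that has at least $p/2$ chords.

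After renumbering, a group satisfies $a_1<\dots<a_j<b_1<\dots<b_j$. If $j\ge2$, the sets $P[a_i,a_{i+1})\cup P[b_i,b_{i+1})$ for $i<j$, followed by $\{a_j,b_j\}$, form a chain of length $j-1$. If $j=1$, the sets $\{a_1\}$ and $P(a_1,b_1]$ form a chain of length 1. In both cases the chain lies in $P[a_1,b_j]$ and has length at least $j/2$. Its first set contains $a_1$ and its last set contains $b_j$.

Merge the last set of each chain with the first set of the next, along $P$. This gives a chain of length at least $p/4$. □

**Theorem 3.2.** *Let $T$ be a depth-first search forest of a graph with chain number $\chi$. Every path has at most $16\chi(\chi+1)$ edges outside $T$.*

*Proof.* Let $P$ have $m\ge1$ edges outside $T$. Every edge of the graph joins a vertex to one of its ancestors. Hence $P$ lies in the subtree below a vertex of $P$ of minimum depth.

Take the union of $P$ and this subtree. Contract every vertex outside $P$ into its parent, and contract the edges common to $P$ and $T$. The resulting minor has $m+1$ vertices. It is the edge-disjoint union of a Hamiltonian path $P'$ and a rooted spanning tree $T'$, and every edge of $P'$ still joins a vertex to an ancestor.

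In particular, no two childless vertices are consecutive on $P'$. So at least $m/2$ vertices have a child, and at least $m/4$ of these have depths of the same parity. Matching each of them to one child gives $m/4$ disjoint chords of $P'$. Now apply Lemma 3.1. □

Regard each edge outside $T$ as a separate rooted tree with one edge. Then $E$ is the edge set of a rooted forest. A path in this forest is *vertical* if it joins a vertex to an ancestor. By Theorem 3.2, each line is an edge-disjoint union of at most
$$d=48\chi(\chi+1)+2$$
vertical paths, its *pieces*. The algorithms need not compute $\chi$, since they can use the actual maximum number of pieces for $d$.

**Rounding.** We view a plan as a multiset of *copies* of lines. The next lemma develops the binning idea of [9].

**Lemma 3.3.** *Let $X$ be a multiset of lines and $K\ge1$ an integer. In time polynomial in $|X|$ and $|E|$, one can partition the copies through each edge into nonempty bins such that:*

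1. *Every bin has at most $2K$ copies. On each edge, all bins but at most one have more than $K$.*
2. *The graph on $X$ that joins copies sharing a bin has an orientation with outdegrees below $2dK$.*
3. *For every $X'\subseteq X$, the bins have at most $3d|X'|$ distinct nonempty intersections with $X'$.*

*Proof.* Process the edges of the forest from the bottom up, placing pieces into bins. An edge $e$ inherits the bins of its child edges. Delete the pieces that do not continue to $e$, and discard empty bins. Open a singleton bin for each piece whose lowest edge is $e$. While two bins have size at most $K$, merge them. This gives (1).

Two pieces in one bin stay together until one of them ends. Orient the pair away from a piece that ends first. A piece has fewer than $2K$ companions on its top edge, which gives (2).

A new nonempty intersection with $X'$ arises only when a piece of $X'$ starts, when one ends, or when two bins meeting $X'$ merge. Each kind of event occurs at most $d|X'|$ times, which gives (3). □

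For PCN we color the graph in (2), much as for multiple intervals in [5].

**Theorem 3.4.** *For PCN, a feasible plan of weight at least $\mathrm{LP}/(4d+1)$ can be found in polynomial time.*

*Proof.* Discard lines that use an edge of capacity 0. Write an optimal fractional plan as $y^0+f$, with $y^0$ integral and $0\le f<1$. The residual capacities $c'_e=c_e-y^0(e)$ are integers.

Apply Lemma 3.3 with $K=n$ to $\lfloor Kf_P\rfloor$ copies of each line $P$. At most $Kc'_e$ copies use $e$, so by (1) there are at most $c'_e$ bins on $e$. By (2), every subgraph of the graph on the copies has a vertex of degree below $4dK$. Greedy coloring therefore needs at most $4dK$ colors. A color class meets each bin at most once, so it respects $c'$.

Let $w_{\max}$ be the largest line weight. The heaviest class weighs at least $(w(f)-w_{\max})/(4d)$. Adding $y^0$ gives a feasible plan of weight at least $(\mathrm{LP}-w_{\max})/(4d)$. Return the better of this plan and a single heaviest line. □

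**Theorem 3.5.** *For the cut problem, a solution of capacity at most $d\cdot\mathrm{LP}$ can be found in polynomial time.*

*Proof.* Let $z\ge0$ be an optimal fractional solution. Each line has a piece of $z$-length at least $1/d$, so $dz$ fractionally hits these pieces. The incidence matrix of vertical paths is a network matrix, hence totally unimodular. So the pieces can be hit integrally at no greater capacity. □

For the cost problem we apply the quasi-uniform sampling method of Varadarajan [24] and Chan et al. [8] to the bins.

**Theorem 3.6.** *For the cost problem, a feasible plan of expected cost $O(\log(d+1))\cdot\mathrm{LP}$ can be found in polynomial time.*

*Proof.* Write an optimal fractional plan as $y^0+f$ as before, and let $\ell'$ be the residual demands. Let $k_0$ be the least power of two with $k_0\ge\ln(3d)$, and let $K$ be the least power of two with $K\ge\max(n,k_0)$. Apply Lemma 3.3 to the multiset $X_K$ of $\lfloor4Kf_P\rfloor$ copies of each $P$.

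An edge with $\ell'_e\ge1$ carries at least $3K\ell'_e$ copies. It therefore has at least $\ell'_e$ bins of size greater than $K$. So it suffices to buy a set of copies that meets every such bin. Initially all these bins are *open*.

For $k=K,K/2,\dots,2k_0$, suppose that $X_k$ meets every open bin in at least $k$ copies. By (3) and Hall's theorem, we can assign to each distinct intersection of an open bin with $X_k$ one of its members, using each copy at most $3d$ times. Form $X_{k/2}$ by keeping each copy independently with probability $\min(1,\frac12+\delta_k)$, where
$$\delta_k=\sqrt{\ln(3dk^2)/(2k)}.$$
If an intersection keeps fewer than $k/2$ copies, buy its assigned member and close the corresponding bins. By Hoeffding's inequality this happens with probability at most $1/(3dk^2)$. So a given copy of $X_k$ is bought in this step with probability at most $1/k^2$. At the end, buy all of $X_{k_0}$.

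Since $k_0\ge\ln(3d)$ and $k$ runs over powers of two, $\sum_k\delta_k=O(1)$. Hence
$$\mathbb E\,w(X_k)=O(k/K)\,w(X_K)=O(k)\,w(f).$$
The steps cost $O(w(f))$ in total, and the last purchase costs $O(k_0)\,w(f)$. □

**Tightness.** The square in Theorems 3.2 and 3.5 cannot be avoided.

**Proposition 3.7.** *For every $k\ge1$ there is a graph with $\chi\le8k$ and a shattered set of size $k^2$.*

*Proof.* Take vertices $v_0,\dots,v_k$. For each $i\ge1$ build a *tower* with levels $0,\dots,k$. Level 0 is $\{v_{i-1},v_i\}$, and every other level consists of two new vertices. Join consecutive levels completely, and join the two vertices of level $k$.

Mark one edge between each pair of consecutive levels of each tower. Any choice of perfect matchings between consecutive levels, together with the top edges, forms a path from $v_0$ to $v_k$. So the $k^2$ marked edges are shattered.

In a chain, at most $k+1$ sets contain some $v_i$. The other sets form maximal runs. Each run lies in one tower and so has at most $2k$ sets.

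Consider a run that has a preceding set $C_\alpha$ and a following set $C_\beta$. Both contain a level-0 vertex of its tower. Let $C_\gamma$ be a set of the run that reaches the highest level, say $j$. The connected set $C_\alpha\cup\dots\cup C_\gamma$ meets all levels $0,\dots,j$. Thus $C_{\gamma+1}\cup\dots\cup C_{\beta-1}$ has at most one vertex per level and contains no cycle. It therefore consists of at most one set. By symmetry, the run has at most three sets.

There are at most $k$ such runs and at most two others. Hence $\chi+1\le(k+1)+3k+4k$. □

*Proof of Theorem 1.3.* The lower bounds follow from Proposition 2.2 with $q=\chi$, and the upper bounds from Theorems 3.4–3.6. The graphs of Proposition 3.7 have cut gap at least $k^2/4=\Omega(\chi^2)$. In $\Delta_k$ every line has at most $2k$ edges. Using single edges as pieces in Theorem 3.5 shows that its cut gap is $O(\chi)$. □

Finally, we relate the chain number to the condition in Theorem 1.4.

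**Lemma 3.8.** *A simple graph with $\chi\ge2k$ has $\Delta_k$ as a minor.*

*Proof.* For $i=1,\dots,k$, the set $C_{2i-2}\cup C_{2i-1}$ contains a cycle that meets both of its parts. Join cycle $i$ to cycle $i+1$ by a shortest path in $C_{2i-1}\cup C_{2i}$. These paths are disjoint, so they attach to each cycle at distinct vertices. Contract the paths, and contract each cycle to a triangle that keeps its attachments distinct. □

## 4. Graph Classes with an Approximation Scheme

**Trunks and Feeders.** We first describe the graphs of case (c). The *cycle rank* of a connected graph is $|E|-|V|+1$.

**Lemma 4.1.** *For $k\ge3$, a connected graph with no minor $\Delta_k$, $K_{2,k}$ or $W_k$ has cycle rank bounded by a function of $k$.*

*Proof.* Deleting leaves does not change the cycle rank, so assume that the minimum degree is at least 2. We use that a tree with fewer than $k$ leaves is covered by fewer than $k$ paths.

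Let $v$ be a vertex. Each component of $G-v$, together with $v$, contains a cycle, and so has a triangle through $v$ as a minor. As $W_k$ is excluded, there are fewer than $k$ components. In one component, take a minimal tree containing the neighbors of $v$ there. It has fewer than $k$ leaves, since otherwise contracting its interior gives $K_{2,k}$. A path in it contains fewer than $2k$ neighbors of $v$, since otherwise we obtain $W_k$. Hence $\deg v\le2k^3$.

Now take a family of disjoint cycles. Contract each to a marked vertex, and take a minimal tree containing the marked vertices. It has fewer than $k$ leaves, since the cycles at $k$ leaves would give $W_k$. A path in this tree enters and leaves the cycle of an inner marked vertex either at one vertex or at two distinct vertices. Now $k$ cycles of the first kind give $W_k$, and $k$ of the second kind give $\Delta_k$. So each path has at most $2k$ marked vertices, and the family has at most $2k^2$ cycles.

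By the Erdős–Pósa theorem [13], a graph with boundedly many disjoint cycles has a bounded set of vertices meeting all cycles. The sum of their degrees bounds the cycle rank. □

**Definition 4.2.** For $r\ge1$, an *$r$-trunk instance* is a PCN instance whose graph consists of a connected *core* and of *feeders*, as follows.

- The edges of the core are partitioned into at most $r$ paths, the *trunks*, whose inner vertices have degree 2 in the core.
- A feeder is a tree that meets the rest of the graph only in its *root*. The root is a leaf of the feeder and lies in the core.
- Each feeder is oriented so that the edges that any line uses in it form a directed path.

**Lemma 4.3.** *In case (c) of Theorem 1.4, directed or undirected, every component of an instance is an $r$-trunk instance, where $r$ depends only on $\mathcal G$. The decomposition can be found in polynomial time.*

*Proof.* The cycle rank is bounded by Lemma 4.1.

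In the directed case, delete leaves one at a time until none remains, and let the rest be the core. Each edge leaving the core starts a feeder, which keeps its given orientation.

In the undirected case, some $Y_k$ with $k\ge3$ is excluded as well. If the component is a path, it is the core. Otherwise the feeders are the paths from each leaf to the nearest vertex of degree at least 3, oriented away from that vertex. Every leaf of the remaining core carries at least two feeders. So the core has fewer than $k$ leaves, as otherwise contracting its other vertices gives $Y_k$.

In both cases the core has bounded cycle rank and boundedly many leaves. It is therefore a subdivision of a multigraph of bounded size, and splits into boundedly many trunks. □

It remains to prove the following.

**Theorem 4.4.** *For every fixed $r$, weighted PCN on $r$-trunk instances has a deterministic PTAS.*

A line uses at most two feeders, and its part in the core is a path. Its edges in one trunk form at most two subpaths. We call these subpaths its *segments*, so a line has at most $2r$ segments. A plan is *feeder-feasible* if it respects the capacities of all feeder edges. Let $u_P=\min_{e\in P}c_e$. We fix $\varepsilon\le1/4$ with $1/\varepsilon$ integral.

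**Merging Plans.** Matchings can be merged by cutting their alternating paths into short parts [4, 10]. We need a version in which the exchanges inside a feeder may be arbitrarily large.

**Lemma 4.5.** *Let $A,B$ be feeder-feasible plans and $L\ge1$ an integer. In time polynomial in the number of copies and the size of the graph, one can strike copies of total weight at most $(w(A)+w(B))/L$ from the disjoint union of $A$ and $B$, and partition the rest into blocks, such that:*

1. *Each block has at most $3L$ copies that use a core edge.*
2. *Keeping from each block either its $A$-copies or its $B$-copies always gives a feeder-feasible plan.*

*Proof.* For each feeder, form an auxiliary digraph on its vertices. If the part of a copy in the feeder is directed from $a$ to $b$, add the arc $(a,b)$ for an $A$-copy and the arc $(b,a)$ for a $B$-copy. For each feeder edge $e$ add $|A(e)-B(e)|$ *balancing arcs* between its ends. They point against $e$ if $A(e)>B(e)$, and along $e$ otherwise. Every vertex now has equal indegree and outdegree. Decompose the arcs into simple directed cycles, and call the set of copies on one cycle a *cell*.

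A cycle crosses the cut defined by $e$ equally often in both directions. So in each cell, the $A$-load minus the $B$-load on $e$ is zero or has the sign of $A(e)-B(e)$. Consequently, choosing one side in each cell gives a load between $A(e)$ and $B(e)$.

Call a copy *outer* in a cell if its arc is incident with the root. A cell has at most two outer copies. A copy that uses a core edge, or that lies in two cells, is outer in each of its cells.

Form a multigraph with the cells as vertices and the copies lying in two cells as edges. Its components are paths and cycles. Divide each component into runs of $L$ consecutive edges and a shorter remainder, and strike a lightest copy in each run. The remaining components have at most $3L-3$ edges each.

The unstruck copies of each remaining component form a block. A component with $m$ edges has at most $m+1$ cells, and so at most $2(m+1)-m\le3L$ outer copies. Copies that use no feeder form singleton blocks. A choice of sides for the blocks keeps a subset of one side of each cell, which proves (2). □

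**Lemma 4.6.** *Let $M_0=432r/\varepsilon^5$. For an $r$-trunk instance with polynomially bounded capacities, one can compute in polynomial time a feeder-feasible plan of weight at least $(1-4\varepsilon)\mathrm{OPT}$ whose load on every core edge $e$ is at most $(1+\varepsilon)^2c_e+2M_0$.*

*Proof.* *Step 1: a list of plans.* Let $\mathcal F$ be the set of feeder-feasible plans $y\le u$. Write the feeder constraints as equations with slack variables. Multiply them by the vertex–arc incidence matrix of each feeder with the root row removed, which is invertible. In the resulting system a line has nonzero entries only at its two ends, a slack variable has at most two nonzero entries, and all these entries are $\pm1$.

Edmonds and Johnson showed that integer programs with equations and variable bounds are solvable in polynomial time if the matrix is integral and the absolute values in each column sum to at most 2 ([12]; see [22, Chapter 36]). So we can optimize over $\mathcal F$. By the equivalence of optimization and separation [16], we can then maximize $w$ over $\operatorname{conv}\mathcal F$ subject to the core capacities. We can also write an optimum $x^*$ as a convex combination $\sum_j\alpha_jz_j$ of at most $n+1$ plans in $\mathcal F$. Note that $w(x^*)\ge\mathrm{OPT}$ and $w(z_j)\le\sum_Pw_Pu_P\le n\,\mathrm{OPT}$.

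Let $2^h$ be the least power of two that is at least $n(n+1)/\varepsilon$. List each $z_j$ exactly $\lfloor2^h\alpha_j\rfloor$ times, and add empty plans until the list has $2^h$ entries. Their average $\bar x$ satisfies $\bar x\le x^*$ and $w(\bar x)\ge(1-\varepsilon)\mathrm{OPT}$.

*Step 2: tests.* Order the edges of each trunk from one end to the other. For a segment $I$ and an edge $e\in I$, let $S(I,e)$ be the set of lines with a segment that contains both $e$ and the first edge of $I$. These sets shrink as $e$ moves along $I$. For a set $S$ of lines, write $x(S)=\sum_{P\in S}x_P$.

Put $M_j=M_0(1+\varepsilon)^j$ for $j=0,1,\dots$, stopping once $M_j$ exceeds all capacities. For each line $P$, each segment $I$ of $P$ and each $j$, take the first edge $e\in I$ with $c_e\le M_j$, if there is one. This defines a *test* $(P,S,M)=(P,S(I,e),M_j)$. Every test satisfies $\bar x(S)\le M$. A plan $y$ *fails* the test if $y(S)>(1+\varepsilon)M$.

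Suppose we delete from $y$ all lines $P$ with a failed test. Consider a core edge $e$. Among the remaining lines through $e$, choose one whose segment $I\ni e$ starts last. All remaining lines through $e$ lie in $S(I,e)$. Let $j$ be least with $M_j\ge c_e$. The test for $I$ and $j$ was passed, and its set contains $S(I,e)$. So the remaining load on $e$ is at most
$$(1+\varepsilon)M_j\le(1+\varepsilon)^2c_e+2M_0.$$
The deleted weight is at most $\Psi(y)$, where
$$\Psi(x)=\sum_{(P,S,M)}w_Px_P\,\frac{(x(S)-\bar x(S))^2}{(\varepsilon M)^2}.$$

*Step 3: one round of merging.* We halve the list in rounds $i=h,\dots,1$. Struck copies remain in the plans, marked as struck, until the end. We maintain that the unstruck copies of each plan are feeder-feasible.

In round $i$, pair up the $2^i$ plans. Apply Lemma 4.5 with $L_i=2i^2/\varepsilon$ to the unstruck copies of each pair. Make every struck copy, old or new, a singleton block. Then choose a side in every block, which turns each pair into one plan.

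Let $x$ be the average of the plans at the start of the round, and let $\sigma$ be their average struck weight. Primes denote the values after the round. For a block $b$, let $g_b\in\mathbb Q^{\mathcal P}$ be its $A$-part minus its $B$-part, divided by $2^i$. Then
$$x'=x+\sum_b\xi_bg_b,$$
where the signs $\xi_b=\pm1$ record the chosen sides. For now let the signs be independent and uniform. Then $\mathbb E\,x'=x$ and $\mathbb E\,\sigma'\le\sigma+w(x)/L_i$.

Fix a test $(P,S,M)$, and put $\tau=x(S)-\bar x(S)$ and $\lambda_i=3L_i/2^i$. All lines of $S$ use the core, so $|g_b(S)|\le\lambda_i$. Moreover $\sum_b|g_b(S)|\le x(S)\le M+|\tau|$ and $\sum_b|g_{b,P}|\le x_P$. Products of an odd number of signs have mean zero. Using also $2|\tau|\le M+\tau^2/M$, we obtain
$$
\begin{aligned}
\mathbb E[x'_P\tau'^2]&=x_P\tau^2+x_P\sum_bg_b(S)^2+2\tau\sum_bg_{b,P}\,g_b(S)\\
&\le x_P\big(\tau^2+\lambda_iM+3\lambda_i|\tau|\big)\\
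&\le(1+2\lambda_i/M)\,x_P\tau^2+3\lambda_iMx_P .
\end{aligned}
$$
The sum of $1/M$ over the tests of one line is at most $4r/(\varepsilon M_0)$. By the choice of $M_0$, it follows that
$$\mathbb E\,\Psi(x')\le(1+2\lambda_i/M_0)\,\Psi(x)+\frac{\varepsilon^2\lambda_i}{36}\,w(x).$$
Define $U=w(x)+\sigma+\Psi(x)$ and $\gamma_i=1/L_i+\varepsilon^2\lambda_i/36$. Since $2\lambda_i/M_0\le\gamma_i$, we have
$$\mathbb E\,U'\le(1+\gamma_i)\,U. \tag{1}$$

*Step 4: all rounds.* We have $\sum_i1/L_i\le\varepsilon$ and $\sum_i\lambda_i\le36/\varepsilon$, so $\sum_i\gamma_i\le2\varepsilon$. The products $\pi_i=\prod_{j\le i}(1+\gamma_j)$ therefore satisfy $\pi_0=1$ and $\pi_h\le e^{2\varepsilon}\le1+3\varepsilon$.

By (1), the expectation of $2w(x')-\pi_{i-1}U'$ is at least $2w(x)-\pi_iU$. The former is an explicit polynomial of degree at most three in the signs. Fixing the signs one at a time by conditional expectations, we attain at least its expectation deterministically.

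Initially $U=w(\bar x)$. Hence the final plan $y$ satisfies
$$w(y)-\sigma-\Psi(y)=2w(y)-U\ge(2-\pi_h)\,w(\bar x)\ge(1-4\varepsilon)\mathrm{OPT}.$$
Delete the struck copies and the lines with a failed test. By Step 2, the result has the claimed properties. □

**The Approximation Scheme.** Three tasks remain: to handle large numbers, to treat core edges of small capacity exactly, and to remove the overload.

*Proof of Theorem 4.4.* *Large numbers.* Let $R=n/\varepsilon$. For some $i\in\{1,\dots,1/\varepsilon\}$, the lines with $R^i\le u_P<R^{i+1}$ carry at most $\varepsilon\,\mathrm{OPT}$ in a fixed optimal plan. Try every $i$ and discard these lines. Call a remaining line *narrow* if $u_P<R^i$, and *wide* otherwise.

For the wide lines take an optimal fractional plan $x$ and use $\lfloor(1-\varepsilon)x\rfloor$. Each wide line has $w_P\le\mathrm{OPT}/R$, so rounding down loses at most $\varepsilon\,\mathrm{OPT}$. Every edge used by a wide line retains capacity at least $\varepsilon R^{i+1}=nR^i$.

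No feasible plan of narrow lines has a load above $nR^i$. So the narrow lines can be treated separately, with capacities truncated at $nR^i$, and the two plans can be added. We may therefore assume that the capacities are polynomially bounded.

*Small capacities.* Call a core edge *tight* if $c_e\le2M_0/\varepsilon$. The components that remain after deleting the tight edges are *districts*. A *label* of a tight edge $e$ is a multiset of at most $c_e$ lines through $e$. There are polynomially many labels.

A labeling of the tight edges is *admissible at a district $D$* if two conditions hold:

- A line through several tight edges incident with $D$ has the same multiplicity in all their labels.
- The lines specified by the labels incident with $D$ respect the capacities within $D$.

Consecutive tight edges of a line are incident with a common district. A line that has an edge in $D$ but is not contained in $D$ uses a tight edge incident with $D$. Hence the labelings that are admissible everywhere correspond exactly to the feasible plans of lines that use a tight edge.

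For each district and each admissible choice of its incident labels, apply Lemma 4.6 to the lines contained in the district, with the residual capacities. The *value* of a labeling is the total weight of these district plans plus the weight of the labeled lines, each counted at one designated tight edge. The labeling of an optimal plan has value at least $(1-4\varepsilon)\mathrm{OPT}$.

To maximize the value, enumerate the labels of the first and last tight edge of every trunk. There are at most $2r$ such edges. Each district is either incident only with such edges or lies between two consecutive tight edges of one trunk. The other labels can thus be optimized by dynamic programming along each trunk.

We obtain a plan $y$ of weight at least $(1-4\varepsilon)\mathrm{OPT}$ that respects all feeder edges and tight edges. On every other edge,
$$y(e)\le(1+\varepsilon)^2c_e+2M_0\le(1+4\varepsilon)c_e.$$

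*Overload.* We select segments of copies of $y$ that cover each core edge at least $y(e)-c_e$ times, where a segment costs the weight of its line. Taking every segment to the extent $4\varepsilon$ is a fractional solution of cost at most $8r\varepsilon\,w(y)$. The constraint matrix is an interval matrix, so an integral solution of no greater cost can be found in polynomial time.

Delete the copies that own a selected segment. Segments through one edge belong to distinct copies, so the plan becomes feasible. Its weight is at least $(1-O(r\varepsilon))\mathrm{OPT}$, and rescaling $\varepsilon$ completes the proof. □

*Proof of Theorem 1.4.* Case (a) is Theorem 2.1. If $\mathcal G$ misses a triangle chain, then $\chi$ is bounded on $\mathcal G$ by Lemma 3.8, and Theorem 3.4 gives a constant factor. The hardness in case (b) is Theorem 2.3. Case (c) follows from Lemma 4.3 and Theorem 4.4, applied to each component. □

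Two questions remain open. The first is the best approximation ratio for PCN as a function of $\chi$. The first reduction of Theorem 2.3 extends to $k$-dimensional matching, using $k+1$ hubs that meet all cycles. The ratio is therefore $\Omega(\chi/\log\chi)$ unless P = NP [18], while our upper bound is $O(\chi^2)$. The second is the classification for unit capacities, which our results do not settle.
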